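\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,fullpage}

\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tB}{\widetilde{B}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{problem}[definition]{Problem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}

\numberwithin{equation}{section}

\begin{document}
\title{Delayed insider control of linear stochastic Volterra equations and the $L^2$ autoconvolution constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{MSC(2020):} 60H20, 91G10, 93E20, 42A82, 42A85

\paragraph{Keywords:} Stochastic Volterra equation; inside information; delayed information; logarithmic utility; autoconvolution inequality.

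\begin{abstract}
An insider with logarithmic utility chooses the fraction of her wealth to invest, but sees the driving Brownian motion with a delay $\delta$. Her wealth solves a linear stochastic Volterra equation with regular, nondegenerate, deterministic kernels. We ask how much of the utility lost through the delay can be restored by the memory of the equation.

When the signal is a Wiener integral with a $C^1$ integrand, we prove that at least the fraction $1/(2\mu)=0.8701\ldots$ of the loss remains as $\delta\to0$, uniformly over all such kernels. Here $\mu$ is the optimal constant in the $L^2$ autoconvolution inequality from the theory of Sidon sets. The bound is sharp if the capital may be divided among any finite number of accounts. For a single account we do not determine the best fraction, but we construct markets, depending on $\delta$, in which it is below $0.955$. With several accounts we also find the least loss, to first order, for every signal that satisfies Jacod's equivalence condition and has a sufficiently regular information drift. The main step is to show that, under a deterministic control, a nonnegative terminal value of the equation must be a mixture of stochastic exponentials.
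\end{abstract}

\section{Introduction}

Let the wealth $X(t)=X^u(t)$ of a trader be the solution of the linear stochastic Volterra equation
\begin{equation}\label{sve}
X(t)=1+\int_0^t b(t,s)u(s)X(s)ds+\int_0^t\sigma(t,s)u(s)X(s)dB(s),\qquad 0\le t\le T.
\end{equation}
Here $B$ is a Brownian motion on $(\Omega,P)$ with augmented filtration $\mathbb{F}=\{\cF_t\}_{t\ge0}$, and $u(s)$ is the fraction of the wealth invested at time $s$. By a \emph{market} we mean a pair of deterministic Borel functions $b,\sigma$ on $\{0\le s\le t\le T\}$ which are $C^1$ in $t$, are bounded together with their $t$-derivatives, and satisfy $\inf\sigma>0$. The market is \emph{without memory} if $b$ and $\sigma$ do not depend on $t$.

The trader knows from the start a real $\cF_{T_0}$-measurable signal $Z$, where $T_0>T$. Put $\mathbb{H}=\{\cH_t\}$ with $\cH_t=\cF_t\vee\sigma(Z)$. She observes $B$ with a delay $\delta>0$, so her filtration $\mathbb{K}=\{\mathcal{K}_t\}$ is
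\begin{equation}\label{delay}
\mathcal{K}_t=\mathcal{G}_t\vee\sigma(Z),\qquad \mathcal{G}_t=\cF_{\tau(t)},\qquad \tau(t)=(t-\delta)^+.
\end{equation}
A portfolio $u$ is \emph{admissible} if it is $\mathbb{K}$-predictable, $\int_0^Tu^2dt<\infty$ a.s.\ and $X^u(T)>0$ a.s. No sign condition is imposed before $T$. She may also divide her initial capital among several accounts. We therefore call
\begin{equation}\label{accounts}
F=\sum_{i=1}^n c_iX^{u_i}(T),\qquad c_i>0,\quad \sum_{i=1}^nc_i=1,\quad u_i\text{ admissible},
\end{equation}
a wealth \emph{attainable with $n$ accounts}.

Draouil \cite{D} gives maximum principles for insider control of Volterra equations under an arbitrary subfiltration $\mathbb{G}=\{\mathcal{G}_t\}$. Her application to \eqref{sve}, which follows Agram and {\O}ksendal \cite{AO}, is restricted to $\mathbb{G}=\mathbb{F}$. For logarithmic utility the terminal wealth found in \cite[Section 7]{D}, normalized to unit initial capital, has expected utility
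\begin{equation}\label{V}
V=\frac12\E\int_0^T(\theta(t)+\Phi(t))^2dt,\qquad \theta(t):=\frac{b(T,t)}{\sigma(T,t)},
\end{equation}
where $\Phi$ is the information drift of $Z$ (see Section 2). This is also the classical value \cite{PK,AIS} in a market without memory whose price of risk is $\theta$. We use $V$ only as a benchmark, and define the \emph{loss} of an attainable wealth by $\cL(F)=V-\E[\log F]$.

One may hope that memory allows \eqref{V} to survive a delay. The amount $u(s)X(s)$ reacts to the latest noise through $X(s)$, whether or not the trader has seen that noise, and the kernels decide how it reacts. They provide a linear feedback which is not delayed. This leads to the following problem.

\begin{problem}\label{prob}
Find the behaviour as $\delta\to0$ of the infimum of $\cL(F)$ taken over
\begin{itemize}
\item all markets without memory and one account, denoted by $\cL_0(\delta)$;
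\item all markets and one account, denoted by $\cL_1(\delta)$;
\item all markets and any finite number of accounts, denoted by $\cL_\infty(\delta)$.
\end{itemize}
\end{problem}

The market may thus be designed for the given signal and delay, with no common bound on the kernels. Our answer involves the constant
\begin{equation}\label{mu}
\mu=\inf\Big\{\|g*g\|_{L^2(\mathbb{R})}^2:\ g\in L^2([0,1];\mathbb{R}),\ \int_0^1g\,dx=1\Big\}.
\end{equation}
It was studied by Green \cite{G} in connection with generalized Sidon sets, and by Martin and O'Bryant \cite{MO}. White \cite[Theorem 1 and Lemma 5]{W} proved that $0.574635<\mu<0.574644$.

Assume that $Z$ satisfies Jacod's equivalence condition and that $\Phi$ is an It\^o process with a continuous diffusion coefficient $\Gamma$ and bounded moments; see (A1) and (A2) below. Write $\Gamma^\pm=\max(\pm\Gamma,0)$. It is elementary that $\cL_0(\delta)=\frac\delta2\E\int_0^T\Gamma^2dt+o(\delta)$. In Theorems \ref{lower} and \ref{upper} we prove that
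\begin{equation}\label{main}
\cL_1(\delta)\ \ge\ \cL_\infty(\delta)=\frac{\delta}{4\mu}\,\E\int_0^T\Gamma^-(t)^2dt+o(\delta).
\end{equation}
For the first order chaos signals \eqref{chaos}, such as $Z=B(T_0)$, we have $\Gamma\le0$. Then
\[
\frac{\cL_\infty(\delta)}{\cL_0(\delta)}\longrightarrow\frac1{2\mu}=0.8701\ldots,
\]
so in the limit no kernel restores as much as $13\%$ of the loss. For these signals we prove two more results. With one account, memory can restore more than $4.5\%$ of the loss in the limit (Theorem \ref{one}). If the delay is replaced by observation at finitely many dates, then neither memory nor extra accounts restore anything (Theorem \ref{dates}).

We do not determine the exact constant for one account, and we do not treat jumps or random kernels.

\section{The Donsker delta functional}

We describe the signal as in \cite{DO,D}, but in place of the maximum principle we use a consequence of the positivity of $X(T)$ (Theorem \ref{mixture}). The closest earlier work on positivity is that of Alfonsi \cite{A} and Abi Jaber, Alfonsi and Szulda \cite{AAS}, who characterize nonnegativity preserving kernels and construct nonnegative solutions from them. We argue in the opposite direction, starting from one nonnegative terminal value. The products and inequalities in our proof have the form of those in Kingman's theory of regenerative phenomena \cite{K}. Such products also appear in the chaos expansion of the continuum pinning model \cite{CSZ}. Dividing capital among portfolios in order to obtain their performance weighted average is the idea of Cover \cite{C}. For delayed information in a Gaussian market with exponential utility, see Dolinsky \cite{Do}.

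Our first assumption is Jacod's equivalence condition.

\begin{itemize}
\item[(A1)] For $t\le T$ we have $P(Z\in dz\,|\,\cF_t)=p(t,z)P(Z\in dz)$ with $p(t,z)>0$.
\end{itemize}

Write $dp(t,z)=\Phi(t,z)p(t,z)dB(t)$ and call $\Phi(t):=\Phi(t,Z)$ the \emph{information drift}. In the setting of \cite{D}, where $Z$ has a Donsker delta functional $\delta_Z(z)$ and $D_t$ is the Hida-Malliavin derivative,
\[
p(t,z)=\frac{\E[\delta_Z(z)|\cF_t]}{\E[\delta_Z(z)]},\qquad
\Phi(t,z)=\frac{\E[D_t\delta_Z(z)|\cF_t]}{\E[\delta_Z(z)|\cF_t]}.
\]

We use the following standard consequences of (A1); see \cite{J,AIS}. The measure $p(T,Z)^{-1}dP$ is a probability on $\cH_T$, under which $B$ is a Brownian motion on $[0,T]$ independent of $Z$. Moreover $dp(t,Z)=\Phi(t)p(t,Z)dB(t)$, and
\[
W(t):=B(t)-\int_0^t\Phi(s)ds
\]
is an $(\mathbb{H},P)$-Brownian motion on $[0,T]$. Given a market, put $\lambda=\theta+\Phi$ and
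\[
\tB(t)=B(t)+\int_0^t\theta\,ds=W(t)+\int_0^t\lambda\,ds,\qquad
Y(t)=\exp\Big(\int_0^t\lambda\,d\tB-\frac12\int_0^t\lambda^2ds\Big).
\]
Then $Y(t)=p(t,Z)\exp(\int_0^t\theta\,dB+\frac12\int_0^t\theta^2ds)$. Since $\theta$ is bounded, Girsanov's theorem shows that $dQ=Y(T)^{-1}dP$ is a probability equivalent to $P$ and that $\tB$ is an $(\mathbb{H},Q)$-Brownian motion. Expectations without a subscript are taken under $P$.

The identity $\sigma(t,s)=\sigma(s,s)+\int_s^t\partial_r\sigma(r,s)dr$ gives the usual $L^2$ maximal inequality for the stochastic integral in \eqref{sve}. Hence stopping and Picard iteration yield a unique continuous solution whenever $\int_0^Tu^2dt<\infty$ a.s.

\begin{itemize}
\item[(A2)] We have $d\Phi(t)=m(t)dt+\Gamma(t)dW(t)$ on $[0,T]$, where $m$ and $\Gamma$ are $\mathbb{H}$-predictable and $\Gamma$ is continuous. For every $p<\infty$, the variables $\Phi(0)$, $m(t)$, $\Gamma(t)$ are bounded in $L^p(P)$ uniformly in $t$.
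\end{itemize}

From now on (A1) and (A2) are in force. Then $V=\E[\log Y(T)]<\infty$. Uniformly as $t-s\downarrow0$, and for every $p<\infty$,
\begin{gather}
\|\Gamma(t)-\Gamma(s)\|_{L^p(P)}=o(1),\qquad \|\Phi(t)-\Phi(s)\|_{L^p(P)}=O(\sqrt{t-s}),\label{reg1}\\
\|\Phi(t)-\Phi(s)-\Gamma(s)(W(t)-W(s))\|_{L^2(P)}=o(\sqrt{t-s}).\label{reg2}
\end{gather}

The basic example is a \emph{first order chaos signal}
\begin{equation}\label{chaos}
Z=\int_0^{T_0}\beta\,dB,\qquad \beta\in C^1[0,T_0],\qquad v(t):=\int_t^{T_0}\beta^2ds,\qquad 0<v(T)<v(0),
\end{equation}
with $\beta$ deterministic. Here $p(t,z)$ is a ratio of Gaussian densities, and (A1) and (A2) hold with
\begin{equation}\label{chaosGamma}
\Phi(t)=\frac{\beta(t)}{v(t)}\int_t^{T_0}\beta\,dB,\qquad \Gamma(t)=-\frac{\beta(t)^2}{v(t)}.
\end{equation}

\section{Transforming the Volterra equation to a mixture of equations without memory}

Over a period in which the trader receives no news about the current noise, her control is conditionally deterministic. We therefore begin with deterministic controls. For $h\in L^2[0,T]$ put $\cE(h)=\exp(\int_0^Th\,dB-\frac12\int_0^Th^2dt)$.

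\begin{theorem}[Positivity forces a mixture]\label{mixture}
Let $(b,\sigma)$ be a market, let $\xi\in C[0,T]$ and $u\in L^2[0,T]$ be deterministic, and let
\begin{equation}\label{svexi}
X(t)=\xi(t)+\int_0^tb(t,s)u(s)X(s)ds+\int_0^t\sigma(t,s)u(s)X(s)dB(s).
\end{equation}
Put $\kappa(s)=\sigma(s,s)u(s)$. If $X(T)\ge0$ a.s., then there is a finite nonnegative measure $\nu$ on $\{\eta\in L^2[0,T]:0\le\eta\le1\}$ such that
\begin{equation}\label{mix}
X(T)=\int\cE(\kappa\eta)\,\nu(d\eta)\quad\text{in }L^2(P).
\end{equation}
\end{theorem}

\dproof
By Gronwall's lemma $\sup_t\E[X(t)^2]<\infty$. Leaving aside trivial cases and scaling, we may assume that $\E[X(T)]=1$ and that $J=\{u\ne0\}$ has positive measure.

\emph{Step 1: a series expansion.} For $\varphi\in L^2[0,T]$ put $x(t)=\E[X(t)\cE(\varphi)]$. This function is bounded, and the It\^o isometry gives
\[
x(t)=\xi(t)+(\mathcal{B}x)(t)+\int_0^t\sigma(t,s)u(s)\varphi(s)x(s)ds,\qquad
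(\mathcal{B}x)(t):=\int_0^tb(t,s)u(s)x(s)ds.
\]
On bounded Borel functions we have $\|\mathcal{B}^n\|\le(\|b\|_\infty\|u\|_1)^n/n!$, so $\mathcal{R}=\sum_{n\ge0}\mathcal{B}^n$ is a bounded operator. Define
\[
\xi_1=\mathcal{R}\xi,\qquad
k(t,s)=\frac{\mathcal{R}[\sigma(\cdot,s)\mathbf{1}_{[s,T]}](t)}{\sigma(s,s)}\ \text{ for }t\ge s,\qquad k(t,s)=1\ \text{ for }t<s.
\]
Then $\xi_1$ is continuous, $k$ is bounded, Borel and continuous in $t$, and $k(s,s)=1$. Applying $\mathcal{R}$ we get $x(t)=\xi_1(t)+\int_0^tk(t,s)\kappa(s)\varphi(s)x(s)ds$. Iteration yields
\begin{equation}\label{series}
\E[X(T)\cE(\varphi)]=\sum_{n=0}^\infty\frac1{n!}\int_{J^n}G(s_1,\dots,s_n)\prod_{i=1}^n\kappa(s_i)\varphi(s_i)\,ds_i,
\end{equation}
where $G$ is symmetric, $G(\emptyset)=\xi_1(T)=\E[X(T)]=1$, and
\[
G(s_1,\dots,s_n)=k(T,s_n)k(s_n,s_{n-1})\cdots k(s_2,s_1)\xi_1(s_1)\quad\text{for }s_1\le\dots\le s_n.
\]
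We have $|G(s_1,\dots,s_n)|\le C^{n+1}$ for a constant $C$. Since $k(s,s)=1$, repeating an argument does not change the value of $G$.

\emph{Step 2: positivity.} For $t=(t_1,\dots,t_n)\in J^n$ consider the polynomial
\[
\mathcal{P}_t(y_1,\dots,y_n)=\sum_{S\subseteq\{1,\dots,n\}}G((t_i)_{i\in S})\prod_{i\in S}(y_i-1).
\]
We claim that for a.e.\ $t$ all its coefficients are nonnegative.

Apply Lusin's theorem to the Borel map $s\mapsto k(\cdot,s)\in C[0,T]$. It gives increasing compact sets $J_j\subseteq\{|u|\ge1/j\}$ which exhaust $J$ up to a null set, and such that $G$ is continuous on every power of $J_j$. For a.e.\ $t$ there is a $j$ such that every $t_i$ lies in the support of Lebesgue measure restricted to $J_j$.

Fix such $t$ and $j$, and fix $y_1,\dots,y_n>0$. Let $\chi_i^\varepsilon$ be the uniform probability density on $J_j\cap(t_i-\varepsilon,t_i+\varepsilon)$. Choose a bounded $\varphi$ with $\kappa\varphi=\sum_i(\log y_i)\chi_i^\varepsilon$. As $\varepsilon\to0$, dominated convergence shows that the right side of \eqref{series} tends to
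\[
\sum_{l_1,\dots,l_n\ge0}G((t_i)_{i:\,l_i\ge1})\prod_{i=1}^n\frac{(\log y_i)^{l_i}}{l_i!}=\mathcal{P}_t(y).
\]
The left side of \eqref{series} is nonnegative, so $\mathcal{P}_t\ge0$ on $(0,\infty)^n$. Now $\mathcal{P}_t$ is affine in each variable. Its coefficient of $\prod_{i\in S}y_i$ is therefore the limit of $\mathcal{P}_t(y)/\prod_{i\in S}y_i$ as $y_i\to\infty$ for $i\in S$ and $y_i\to0$ for $i\notin S$. This proves the claim.

\emph{Step 3: construction of $\nu$.} Since $\mathcal{P}_t(1,\dots,1)=1$, for a.e.\ $t$ the polynomial $\mathcal{P}_t$ is the generating function of a probability on $\{0,1\}^n$. On an auxiliary space take $U_1,\dots,U_n$ independent and uniform on $J$. Given these, take marks $(\zeta_1,\dots,\zeta_n)\in\{0,1\}^n$ with generating function $\mathcal{P}_{(U_1,\dots,U_n)}$. The resulting laws on $(J\times\{0,1\})^n$ are symmetric. They are consistent in $n$, as one sees by putting $y_n=1$. Hence they define an exchangeable sequence $(U_i,\zeta_i)_{i\ge1}$.

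By de Finetti's theorem this sequence is conditionally i.i.d.\ with a random law $\Pi$ on $J\times\{0,1\}$. By the law of large numbers the first marginal of $\Pi$ is a.s.\ uniform. Thus $\Pi(\,\cdot\times\{1\})$ has a density $\eta$ with respect to the uniform law, and $0\le\eta\le1$. Extend $\eta$ by zero outside $J$ and let $\nu$ be its law.

The coefficient of $y_1\cdots y_n$ in $\mathcal{P}_t$ is $G(t)$. Computing the law of $(U_1,\dots,U_n)$ on the event $\{\zeta_1=\dots=\zeta_n=1\}$ in both descriptions, we get
\[
G(t_1,\dots,t_n)=\int\eta(t_1)\cdots\eta(t_n)\,\nu(d\eta)\quad\text{a.e.\ on }J^n.
\]
So \eqref{series} becomes
\[
\E[X(T)\cE(\varphi)]=\int\exp\Big(\int_0^T\kappa\eta\varphi\,dt\Big)\nu(d\eta)=\int\E[\cE(\kappa\eta)\cE(\varphi)]\,\nu(d\eta).
\]
The variables $\cE(\kappa\eta)$ are bounded in $L^2(P)$, and the $\cE(\varphi)$ are total in $L^2(\cF_T,P)$. This gives \eqref{mix}.
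\fproof

We return to the insider. Call an interval $[s,s']\subseteq[0,T]$ \emph{blind} if $\tau(s')\le s$. For an interval $I$ put $\cE_I(h)=\exp(\int_Ih\,d\tB-\frac12\int_Ih^2dt)$.

\begin{proposition}\label{transform}
Let $F$ be attainable, in any market and with any finite number of accounts. Then $M(t)=\E_Q[F|\cH_t]$ is continuous and strictly positive, $M(0)=1$, and $dM=\rho M\,d\tB$ for an $\mathbb{H}$-predictable process $\rho$. Moreover:
\begin{enumerate}
\item If $I=[s,s']$ is blind, then, conditionally on $\cH_s$, the ratio $M(s')/M(s)$ is an average of the variables $\cE_I(h)$, $h\in L^2(I)$, with respect to a probability measure.
\item Put $\alpha=\rho-\lambda$. Then $M(t)/Y(t)=\exp(\int_0^t\alpha\,dW-\frac12\int_0^t\alpha^2ds)$ is a $P$-martingale, and
\begin{equation}\label{loss}
\cL(F)=\frac12\E\int_0^T\alpha(t)^2dt\in[0,\infty].
\end{equation}
\end{enumerate}
\end{proposition}

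\dproof
The assertions about $M$, including assertion 1, are preserved by convex combinations. To prove them we may take $F=X^u(T)$. Define
\[
M(t)=1+\int_0^t\sigma(T,r)u(r)X(r)d\tB(r).
\]
Then $M(T)=F$, and $M(s')$ is the terminal wealth of the portfolio $u\mathbf{1}_{[0,s']}$.

Let $[s,s']$ be blind. On $[s,T]$ the wealth of this portfolio solves an equation of the form \eqref{svexi}, driven by $\tB-\tB(s)$, with drift kernel $\tilde b(t,r)=b(t,r)-\theta(r)\sigma(t,r)$. Its data are the control $u\mathbf{1}_{[s,s']}$ and the continuous function
\[
\xi(t)=1+\int_0^s\tilde b(t,r)u(r)X(r)dr+\int_0^s\sigma(t,r)u(r)X(r)d\tB(r).
\]
Both are $\cH_s$-measurable. Under $Q$ the driving Brownian motion is independent of $\cH_s$, so we may freeze the data by conditioning. Since $\tilde b(T,\cdot)=0$, the conditional mean of $M(s')$ is $\xi(T)=M(s)$.

Every $s<T$ is joined to $T$ by finitely many blind intervals. Going backwards from $M(T)>0$ we obtain $M(s)>0$ and $M(s)=\E_Q[F|\cH_s]$. A continuous martingale with a strictly positive terminal value never vanishes, so $\rho=\sigma(T,\cdot)uX/M$ is well defined. Theorem \ref{mixture}, applied to the frozen equation, gives assertion 1.

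Since $Y$ is the density process of $P$ with respect to $Q$, the process $M/Y$ is a $P$-martingale. Its formula follows from $d\tB=dW+\lambda\,dt$. This gives \eqref{loss} when the right side is finite. In general let $T_n\le T$ be the first time at which $\int_0^t\alpha^2ds$ reaches $n$. By the conditional Jensen inequality,
\[
\cL(F)\ge-\E\Big[\log\frac{M(T_n)}{Y(T_n)}\Big]=\frac12\E\int_0^{T_n}\alpha^2dt,
\]
which settles the infinite case.
\fproof

With one account and no memory, $\rho=\sigma u$ is an arbitrary $\mathbb{K}$-predictable process with square integrable paths. Then \eqref{loss} is minimized by the familiar projection $\rho(t)=\E[\lambda(t)|\mathcal{K}_t]$; compare \cite{DiO}. By \eqref{reg2}, in every market without memory the minimum is
\begin{equation}\label{L0}
\cL_0(\delta)=\frac12\int_0^T\E[\Var(\Phi(t)|\mathcal{K}_t)]dt=\frac\delta2\,\E\int_0^T\Gamma(t)^2dt+o(\delta).
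\end{equation}

\section{A lower bound for the cost of delay}

Where $\Gamma<0$, the ideal portfolio $\lambda$ leans against the most recent noise. The next lemma says that, in an averaged sense, $\rho$ cannot do so over a blind interval. We use a bounded test function, so that the estimate does not depend on the size of the kernels or of the control.

\begin{lemma}\label{key}
Let $F$ be attainable with $\cL(F)<\infty$. Let $\delta\le1$ and $I=[s,s+\delta]\subseteq[0,T]$. Let $f\in L^2(I)$ be deterministic with $\|f\|_2\le K$, and let $w$ be $\cH_s$-measurable with $0\le w\le K$. Put $N(t)=\int_s^tf\,dW$ and $\Delta(t)=\Phi(t)-\Phi(s)$. Then
\begin{equation}\label{keyineq}
\E\Big[w\int_If(t)N(t)\big(\alpha(t)+\Delta(t)\big)dt\Big]\ \ge\ -C\Big(\delta^{3/2}+\delta^{-1/2}\,\E\int_I\alpha^2dt\Big),
\end{equation}
where $C$ depends only on $K$ and on the bounds in {\rm(A2)}.
\end{lemma}

\dproof
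Put $\varepsilon=\delta^{1/4}$ and $\mathcal{D}=\E\int_I(\alpha^2+\Delta^2)dt$. Define
\begin{align*}
U(t)&=N(t)+\int_s^tf\Delta\,dr=\int_s^tf\,d\tB-\int_s^tf(r)(\theta(r)+\Phi(s))dr,\\
H&=1-\exp\big(\tfrac12\varepsilon^2\|f\|_2^2\big)\cos(\varepsilon U(s+\delta)).
\end{align*}
Then $|H|\le C$. Under $\cE_I(h)dQ$, and given $\cH_s$, the variable $U(s+\delta)$ is Gaussian with variance $\|f\|_2^2$. Hence
\[
\E_Q[\cE_I(h)H|\cH_s]=1-\cos\Big(\varepsilon\int_If(r)\big(h(r)-\theta(r)-\Phi(s)\big)dr\Big)\ge0
\]
for every $h\in L^2(I)$. By Proposition \ref{transform} and Bayes' formula,
\[
\E[wH\Lambda]\ge0,\qquad\text{where }\Lambda=\exp\Big(\int_I\alpha\,dW-\frac12\int_I\alpha^2dt\Big).
\]
The variable $\Lambda-1-\log\Lambda$ is nonnegative and has mean $\frac12\E\int_I\alpha^2dt$. It follows that $\E|\Lambda-1-\int_I\alpha\,dW|\le\mathcal{D}$, and so
\begin{equation}\label{lin}
\E\Big[wH\Big(1+\int_I\alpha\,dW\Big)\Big]\ge-C\mathcal{D}.
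\end{equation}

By the It\^o formula,
\[
H=\varepsilon^2\int_Ifq\,(dW+\Delta\,dt),\qquad
q(t):=\varepsilon^{-1}\exp\Big(\frac{\varepsilon^2}2\int_s^tf^2dr\Big)\sin(\varepsilon U(t)).
\]
Therefore the left side of \eqref{lin} equals
\[
\varepsilon^2\E\Big[w\int_Ifq(\alpha+\Delta)dt\Big]+\varepsilon^2\E\Big[w\int_Ifq\Delta\,dt\int_I\alpha\,dW\Big].
\]
Since $|q|\le C/\varepsilon$, the second term is at most $C\mathcal{D}$ in absolute value. Thus
\[
\E\Big[w\int_Ifq(\alpha+\Delta)dt\Big]\ge-C\varepsilon^{-2}\mathcal{D}.
\]

Finally, $|q-N|\le C|U-N|+C\varepsilon^2(|N|+|N|^3)$, whence $\|q(t)-N(t)\|_{L^2(P)}\le C(\mathcal{D}^{1/2}+\varepsilon^2)$. By the Cauchy-Schwarz inequality, the left side of \eqref{keyineq} is at least
\[
-C(\varepsilon^{-2}\mathcal{D}+\varepsilon^2\mathcal{D}^{1/2})\ge-2C(\delta^{-1/2}\mathcal{D}+\delta^{3/2}).
\]
As $\E\int_I\Delta^2dt\le C\delta^2$, this proves \eqref{keyineq}.
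\fproof

The autoconvolution appears when we let the interval $I$ slide along $[0,T]$.

\begin{theorem}[Lower bound]\label{lower}
Under {\rm(A1)} and {\rm(A2)},
\[
\liminf_{\delta\to0}\frac{\cL_\infty(\delta)}\delta\ \ge\ \frac1{4\mu}\,\E\int_0^T\Gamma^-(t)^2dt.
\]
\end{theorem}

\dproof
In this proof $\|\cdot\|$ is the norm of $L^2(dt\times P)$ on $[0,T]\times\Omega$. Consider a sequence $\delta\to0$, and for each $\delta$ a market and an attainable wealth. By \eqref{loss} it suffices to treat sequences with $\|\alpha\|^2=O(\delta)$.

Fix $g\in L^2[0,1]$ with $\int g=1$, extended by zero, and fix $K\ge\|g\|_2$. For $0\le s\le T-\delta$ we use Lemma \ref{key} with
\[
f_s(t)=\delta^{-1/2}g\Big(\frac{t-s}\delta\Big),\qquad N_s(t)=\int_s^tf_s\,dW,\qquad w(s)=\Gamma^-(s)\wedge K.
\]
We have $\int f_s=\sqrt\delta$ and $\int|f_s|=O(\sqrt\delta)$. By \eqref{reg2}, uniformly in $s$,
\begin{align*}
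\E\Big[w(s)\int_s^{s+\delta}f_sN_s\Delta\,dt\Big]
&=\E[w(s)\Gamma(s)]\int_s^{s+\delta}f_s(t)\int_s^tf_s(r)\,dr\,dt+o(\delta)\\
&\le-\frac\delta2\E[w(s)^2]+o(\delta).
\end{align*}
Now integrate \eqref{keyineq} over $s$. Its right side contributes $O(\delta^{3/2}+\delta^{1/2}\|\alpha\|^2)=o(\delta)$. We obtain
\begin{equation}\label{slide}
\E\int_0^T\Psi(t)\alpha(t)dt\ge\frac\delta2\|w\|^2+o(\delta),\qquad
\Psi(t):=\int_{(t-\delta)^+}^{t\wedge(T-\delta)}w(s)f_s(t)N_s(t)ds.
\end{equation}

It remains to compute $\|\Psi\|$. For all $t$ we have $\|\Psi(t)\|_{L^2(P)}=O(\sqrt\delta)$. For $\delta\le t\le T-\delta$, replacing $w(s)$ by $w(t-\delta)$ changes $\Psi(t)$ by $o(\sqrt\delta)$ in $L^2(P)$, by \eqref{reg1}. The stochastic Fubini theorem then gives
\[
\Psi(t)=w(t-\delta)\int_{t-\delta}^t\phi\Big(\frac{t-r}\delta\Big)dW(r)+o(\sqrt\delta),\qquad
\phi(x):=\int_{\mathbb{R}} g(y)g(y+x)dy.
\]
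The function $\phi$ is even, vanishes outside $[-1,1]$ and has Fourier transform $|\hat g|^2$. By Plancherel's theorem $\int_0^1\phi^2dx=\frac12\|g*g\|_2^2$. Hence
\[
\|\Psi\|^2=\frac\delta2\,\|g*g\|_2^2\,\|w\|^2+o(\delta).
\]
The Cauchy-Schwarz inequality in \eqref{slide} now yields
\[
\cL(F)=\frac12\|\alpha\|^2\ge\frac{\delta\,\|w\|^2}{4\|g*g\|_2^2}+o(\delta).
\]
Divide by $\delta$ and take the lower limit. Then let $K\to\infty$ and optimize over $g$.
\fproof

\section{A matching upper bound}

In this section we show that the constant in Theorem \ref{lower} cannot be increased. The construction will be used again in Section 7.

Put $\ell=\delta^{3/4}$ and cut $[0,T)$ into the \emph{blocks} $[j\ell,(j+1)\ell)\cap[0,T)$. Let $\underline t$ be the left end of the block that contains $t$. We take the following data:
\begin{itemize}
\item a deterministic Borel function $\theta$, which may depend on $\delta$ but is bounded uniformly in $\delta$;
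\item finitely many numbers $p_i>0$ and $q_i$, independent of $\delta$, with $\sum p_i=\sum p_iq_i=1$;
\item $\mathbb{K}$-predictable processes $h_i$ with $\sum p_ih_i=0$, bounded in each $L^p(P)$, $p<\infty$, uniformly in $t$ and $\delta$.
\end{itemize}
Define $\bar\lambda(t)=\theta(t)+\Phi(\tau(t))$ and $\Sigma(t,r)=\sum_ip_ih_i(t)h_i(r)$, and put
\begin{gather}
R(t)=\sum_ip_ih_i(t)\int_{\underline t}^{\underline t\vee(t-\delta)}h_i\,dW,\qquad u_i=\bar\lambda+h_i-q_iR,\nonumber\\
F=\prod_{\text{blocks }I}\ \sum_ip_i\,\cE_I(u_i).\label{product}
\end{gather}
The $u_i$ are $\mathbb{K}$-predictable. Expanding the product shows that $F$ is attainable with finitely many accounts in every market without memory whose price of risk is $\theta$.

\begin{lemma}\label{blocks}
For the wealth \eqref{product},
\[
\cL(F)=\frac12\int_\delta^T\int_{t-\delta}^t\E\big[(\Sigma(t,r)-\Gamma(r))^2\big]dr\,dt+O(\delta^{5/4}).
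\]
\end{lemma}

\dproof
Below, $O(\cdot)$ for random variables refers to every $L^p(P)$, $p<\infty$, uniformly in $t$. The process $\rho$ of Proposition \ref{transform} is $\rho(t)=\sum_ip_i(t)u_i(t)$, where
\[
p_i(t)=\frac{p_i\exp y_i(t)}{\sum_jp_j\exp y_j(t)},\qquad
y_i(t)=\int_{\underline t}^t(u_i-\lambda)dW-\frac12\int_{\underline t}^t(u_i-\lambda)^2dr.
\]
Put $N_i(t)=\int_{\underline t}^th_i\,dW$, so that $\sum p_iN_i=0$. By the Burkholder-Davis-Gundy inequality, $N_i$ and $R$ are $O(\ell^{1/2})$. With \eqref{reg1} this gives $u_i-\lambda=h_i+O(\ell^{1/2})$, and then $y_i=N_i+O(\ell)$.

As a function of $(y_j)$, the weight $p_i(t)$ has bounded second derivatives. Taylor's formula therefore gives $p_i(t)=p_i(1+N_i(t))+O(\ell)$. Consequently
\begin{align*}
\rho(t)&=\bar\lambda(t)+\sum_ip_ih_i(t)N_i(t)-R(t)+O(\ell)\\
&=\bar\lambda(t)+\sum_ip_ih_i(t)\int_{\underline t\vee(t-\delta)}^th_i\,dW+O(\ell).
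\end{align*}
In particular $\alpha(t)=O(\sqrt\delta)$ for all $t$. If $t-\delta\ge\underline t$, then, because $h_i(t)$ is $\cH_{t-\delta}$-measurable,
\[
\alpha(t)=\int_{t-\delta}^t(\Sigma(t,r)-\Gamma(r))dW(r)+O(\ell).
\]
The other values of $t$ form a set of measure $O(\delta/\ell)$. Since $\ell\sqrt\delta=\delta^2/\ell=\delta^{5/4}$, the result follows from \eqref{loss} and the It\^o isometry.
\fproof

We are thus led to approximate $\Gamma$ by a covariance $\Sigma$ on the strip $0<t-r<\delta$. Where $\Gamma<0$, this is the problem dual to \eqref{mu}.

\begin{lemma}\label{dual}
Let $\mathcal{C}$ be the convex cone of finite sums $c(x)=\sum_ja_j^2\cos(\omega_jx)$ with $a_j,\omega_j\in\mathbb{R}$. Then
\[
d:=\inf_{c\in\mathcal{C}}\int_0^1(1+c(x))^2dx\le\frac1{2\mu}.
\]
\end{lemma}

\dproof
We may assume $d>0$. Let $c_*$ be the projection of $-1$ on the closure of $\mathcal{C}$ in $L^2[0,1]$, and put $\phi=1+c_*$. The optimality conditions are $\int_0^1\phi(x)\cos(\omega x)dx\ge0$ for all $\omega$, and $\int_0^1\phi c_*dx=0$. The second one gives $d=\int_0^1\phi^2dx=\int_0^1\phi\,dx$.

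Extend $\phi$ to an even function which vanishes outside $[-1,1]$. Let $\phi_\varepsilon$ be its convolution with the triangular probability density on $[-\varepsilon,\varepsilon]$. Then $\phi_\varepsilon$ is continuous and has a nonnegative integrable Fourier transform. Moreover $\int\phi_\varepsilon=2d$ and $\|\phi_\varepsilon\|_2^2\le2d$.

We use the factorization theorem of Krein and of Boas and Kac \cite{BK}: a continuous positive definite function which vanishes outside $[-L,L]$ has Fourier transform $|\hat g|^2$ for some complex valued $g\in L^2[0,L]$. Apply it to $\phi_\varepsilon$ with $L=1+\varepsilon$. After multiplying $g$ by a constant of modulus one, $\int g=\sqrt{2d}$.

The real part $g_1$ of $g$ has the same integral, and $\|\hat g_1\|_4\le\|\hat g\|_4$ by the triangle inequality. Rescaling $[0,L]$ to $[0,1]$ in \eqref{mu} and using Plancherel's theorem, we get
\[
\frac{\mu(2d)^2}{1+\varepsilon}\le\|g_1*g_1\|_2^2\le\|\phi_\varepsilon\|_2^2\le2d.
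\]
Let $\varepsilon\to0$.
\fproof

\begin{theorem}[Sharpness]\label{upper}
Under {\rm(A1)} and {\rm(A2)},
\[
\lim_{\delta\to0}\frac{\cL_\infty(\delta)}\delta=\frac1{4\mu}\,\E\int_0^T\Gamma^-(t)^2dt.
\]
The limit is unchanged if the infimum defining $\cL_\infty$ is restricted to one fixed market without memory.
\end{theorem}

\dproof
Fix a market without memory and $c(x)=\sum_{j=1}^na_j^2\cos(\omega_jx)$. Let the index $i$ run over the sign vectors $(\zeta_0,\zeta_1,\zeta_1',\dots,\zeta_n,\zeta_n')\in\{-1,1\}^{2n+1}$, with equal weights $p_i$ and with $q_i=1$. Take
\[
h_i(t)=\zeta_0\sqrt{\Gamma^+(\tau(t))}+\sqrt{\Gamma^-(\tau(t))}\,\sum_{j=1}^na_j\Big(\zeta_j\cos\frac{\omega_jt}\delta+\zeta_j'\sin\frac{\omega_jt}\delta\Big).
\]
By \eqref{reg1}, uniformly for $0\le t-r\le\delta$,
\[
\Sigma(t,r)-\Gamma(r)=\Gamma^-(t)\Big(1+c\Big(\frac{t-r}\delta\Big)\Big)+o(1)\quad\text{in }L^2(P).
\]
Lemma \ref{blocks} gives
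\[
\cL(F)=\frac\delta2\int_0^1(1+c(x))^2dx\ \E\int_0^T\Gamma^-(t)^2dt+o(\delta).
\]
We conclude by Lemma \ref{dual} and Theorem \ref{lower}.
\fproof

\section{Applications}

\subsection{The case when the signal is a function of a Wiener integral}

Let $\beta$ and $v$ be as in \eqref{chaos}, and put $\Xi(t)=\int_0^t\beta\,dB$ and $\Xi=\Xi(T_0)$. Let $Z$ be any Borel function of $\Xi$. We check that our assumptions hold.

Let $r(t,y)$ be the density in (A1) for the signal $\Xi$, so that $dr(t,y)=r(t,y)\frac{\beta(t)}{v(t)}(y-\Xi(t))dB(t)$. Put
\[
A_j(t,z)=\int y^jr(t,y)P(\Xi\in dy\,|\,Z=z),\qquad j\ge0.
\]
For almost every $z$ with respect to the law of $Z$, these are continuous martingales with $dA_j=\frac\beta v(A_{j+1}-\Xi(t)A_j)dB$. Condition (A1) holds with $p=A_0$, and Bayes' formula gives $\E[\Xi^j|\cH_t]=(A_j/A_0)(t,Z)$. Hence $\Phi=\beta S$, where $S(t)=(\E[\Xi|\cH_t]-\Xi(t))/v(t)$. By the It\^o formula, $d\Phi=\beta'S\,dt+\Gamma\,dW$ with
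\begin{equation}\label{generalGamma}
\Gamma(t)=\frac{\beta(t)^2}{v(t)^2}\big(\Var(\Xi|\cH_t)-v(t)\big).
\end{equation}
The moment bounds in (A2) follow from Jensen's inequality. So \eqref{main} holds for all these signals.

Since $v(t)=\Var(\Xi|\cF_t)$, formula \eqref{generalGamma} has a simple meaning. When the signal lowers the conditional variance of $\Xi$, the fraction $1/(2\mu)$ of the first order loss \eqref{L0} is unavoidable. When it raises the conditional variance, several accounts remove that loss entirely. Both cases occur for $Z=|B(T_0)|$, where $\Var(B(T_0)|\cH_t)=Z^2/\cosh^2(ZB(t)/(T_0-t))$.

\subsection{The case when the market is observed at finitely many dates}

In this subsection only, we replace the delay in \eqref{delay} by
\[
\tau(0)=0,\qquad\tau(t)=t_j\ \text{ for }t_j<t\le t_{j+1},\qquad\text{where }0=t_0<\dots<t_n=T.
\]
Every subinterval of $I_j=[t_j,t_{j+1}]$ is blind, so Proposition \ref{transform} holds with the same proof. Here the answer is exact.

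\begin{theorem}\label{dates}
Let $Z$ be a first order chaos signal \eqref{chaos}. In every market, every wealth $F$ attainable with finitely many accounts satisfies
\begin{equation}\label{datesbound}
\E[\log F]\le\frac12\int_0^T\theta(t)^2dt+\frac12\sum_{j=0}^{n-1}\Big(1-\frac{v(t_{j+1})}{v(t_j)}\Big).
\end{equation}
In a market without memory, equality is attained with one account.
\end{theorem}

\dproof
For $t_j<t\le t_{j+1}$ put
\[
\hat\lambda(t)=\E[\lambda(t)|\cH_{t_j}]=\theta(t)+\frac{\beta(t)}{v(t_j)}\int_{t_j}^{T_0}\beta\,dB,
\]
and let $\hat F=\cE_{[0,T]}(\hat\lambda)$. In a market without memory, $\hat F$ is the terminal wealth of $u=\hat\lambda/\sigma$. In every market $\E[\log\hat F]=\frac12\E\int_0^T\hat\lambda^2dt$, which is the right side of \eqref{datesbound}.

For $f\in L^2(I_j)$ we have
\[
\int_{I_j}f\,(d\tB-\hat\lambda\,dt)=\int_{I_j}f\,dB-\frac{\int_{I_j}f\beta\,dt}{v(t_j)}\int_{t_j}^{T_0}\beta\,dB.
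\]
This is the residual of $\int_{I_j}f\,dB$ after projection on $\int_{t_j}^{T_0}\beta\,dB$. These residuals form a centered Gaussian family which is independent of $\cH_{t_j}$, with variances at most $\|f\|_2^2$. Condition on $\cH_{t_j}$ and take $f=h-\hat\lambda$. For every $h\in L^2(I_j)$ we get
\[
\E\Big[\frac{\cE_{I_j}(h)}{\cE_{I_j}(\hat\lambda)}\Big|\cH_{t_j}\Big]
=\E\Big[\exp\Big(\int_{I_j}f\,(d\tB-\hat\lambda\,dt)-\frac12\|f\|_2^2\Big)\Big|\cH_{t_j}\Big]\le1.
\]
By Proposition \ref{transform} and the equivalence of $P$ and $Q$, the same bound holds with $M(t_{j+1})/M(t_j)$ in place of $\cE_{I_j}(h)$. Successive conditioning gives $\E[F/\hat F]\le1$, and Jensen's inequality gives \eqref{datesbound}.
\fproof

Thus with $n$ observation periods the signal adds less than $n/2$ to $\frac12\int_0^T\theta^2dt$, whatever the kernels are. In \eqref{V} it adds $\frac12\log(v(0)/v(T))$, which can be arbitrarily large.

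\section{Example: A Volterra market in which memory reduces the cost of delay}

We return to the delay \eqref{delay}. In view of Theorem \ref{dates} one might expect that memory is of no use to a trader with a single account. This example shows that it is of use.

Let $Z$ be a first order chaos signal \eqref{chaos} and put $\gamma=\beta/\sqrt v$, so that $\Gamma=-\gamma^2$. Fix $0<\varepsilon\le1$, and let
\[
A=\frac4{3\pi},\qquad \psi(t)=\sqrt A\,\gamma(t)\cos\frac{3\pi t}{2\delta},\qquad \theta(t)=\varepsilon^{-1/2}\psi(t).
\]
In the construction of Section 5 take $i\in\{0,1\}$ and
\[
p_0=\frac\varepsilon{1+\varepsilon},\quad p_1=\frac1{1+\varepsilon},\qquad q_0=0,\quad q_1=1+\varepsilon,\qquad h_0=-\bar\lambda,\quad h_1=\varepsilon\bar\lambda.
\]
Then $u_0=0$, and \eqref{product} becomes
\begin{equation}\label{cash}
F=\prod_{\text{blocks }I}\big(p_0+p_1\cE_I(u_1)\big).
\end{equation}

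We first compute its loss. We have $\Sigma(t,r)=\varepsilon\bar\lambda(t)\bar\lambda(r)=\psi(t)\psi(r)+O(\sqrt\varepsilon)$ in $L^2(P)$, uniformly in $t,r,\delta$. The mean of $(1+A\cos y\cos(y-a))^2$ over a period in $y$ is $1+A\cos a+\frac{A^2}4+\frac{A^2}8\cos2a$. Moreover
\[
\int_0^1\Big(1+A\cos\frac{3\pi x}2+\frac{A^2}4+\frac{A^2}8\cos3\pi x\Big)dx=1-\frac{2A}{3\pi}+\frac{A^2}4=1-\frac4{9\pi^2}.
\]
By Lemma \ref{blocks}, the continuity of $\gamma$ and the Riemann-Lebesgue lemma,
\begin{equation}\label{gain}
\limsup_{\delta\to0}\frac{\cL(F)}\delta\le\frac12\Big(1-\frac4{9\pi^2}\Big)\int_0^T\gamma(t)^4dt+C\sqrt\varepsilon,
\end{equation}
with $C$ independent of $\varepsilon$.

Next we produce \eqref{cash}, up to an arbitrarily small error, from a single Volterra equation. Let $\eta>0$ be smaller than the length of every block. For a block $I=[t_I,t_I')$ choose a smooth function $\chi_I:\mathbb{R}\to[0,1]$ with $\chi_I(t)=1$ for $t\le t_I'-\eta$ and $\chi_I(t)=0$ for $t\ge t_I'$. Define
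\[
\sigma(t,s)=1+\varepsilon\chi_I(t)\ \text{ for }s\in I,\qquad\sigma(T,T)=1,\qquad b(t,s)=\theta(s)\sigma(t,s).
\]
This is a market with price of risk $\theta$, and $\sigma(T,\cdot)=1$. Let $u=p_1u_1$ on each interval $I^\eta=[t_I,t_I'-\eta]$, and let $u=0$ elsewhere. Put $M(t)=1+\int_0^tuX\,d\tB$. For $t\in I^\eta$, equation \eqref{sve} reads
\[
X(t)=M(t)+\varepsilon\big(M(t)-M(t_I)\big).
\]
Hence $X(t_I)=M(t_I)$, and on $I^\eta$ we have
\[
dX(t)=u_1(t)X(t)d\tB(t),\qquad M(t)=p_0M(t_I)+p_1X(t).
\]
On the rest of the block $M$ is constant. It follows that
\[
X^u(T)=M(T)=\prod_{\text{blocks }I}\big(p_0+p_1\cE_{I^\eta}(u_1)\big)>0,
\]
so $u$ is admissible.

The function $y\mapsto\log(p_0+p_1e^y)$ is Lipschitz, and $\log\cE_{I^\eta}(u_1)\to\log\cE_I(u_1)$ in $L^1(P)$ as $\eta\to0$. Therefore $\cL(X^u(T))\to\cL(F)$, which shows that $\cL_1(\delta)\le\cL(F)$. We now let $\varepsilon\to0$ in \eqref{gain}. Together with \eqref{L0} and Theorem \ref{upper}, this proves our last result.

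\begin{theorem}\label{one}
Let $Z$ be a first order chaos signal \eqref{chaos}. Then
\[
\frac1{2\mu}=\lim_{\delta\to0}\frac{\cL_\infty(\delta)}{\cL_0(\delta)}
\le\liminf_{\delta\to0}\frac{\cL_1(\delta)}{\cL_0(\delta)}
\le\limsup_{\delta\to0}\frac{\cL_1(\delta)}{\cL_0(\delta)}
\le1-\frac4{9\pi^2},
\]
where $1/(2\mu)=0.8701\ldots$ and $1-4/(9\pi^2)=0.9549\ldots$
\end{theorem}

\begin{thebibliography}{AAS}

\bibitem[AAS]{AAS} E. Abi Jaber, A. Alfonsi and G. Szulda: Weak solutions of stochastic Volterra equations in convex domains with general kernels. arXiv:2506.04911.

\bibitem[A{\O}]{AO} N. Agram and B. {\O}ksendal: Malliavin calculus and optimal control of stochastic Volterra equations. J. Optim. Theory Appl. 167 (2015), 1070--1094.

\bibitem[A]{A} A. Alfonsi: Nonnegativity preserving convolution kernels. Application to stochastic Volterra equations in closed convex domains and their approximation. arXiv:2302.07758.

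\bibitem[AIS]{AIS} J. Amendinger, P. Imkeller and M. Schweizer: Additional logarithmic utility of an insider. Stochastic Process. Appl. 75 (1998), 263--286.

\bibitem[BK]{BK} R. P. Boas and M. Kac: Inequalities for Fourier transforms of positive functions. Duke Math. J. 12 (1945), 189--206.

\bibitem[CSZ]{CSZ} F. Caravenna, R. Sun and N. Zygouras: The continuum disordered pinning model. Probab. Theory Related Fields 164 (2016), 17--59.

\bibitem[C]{C} T. M. Cover: Universal portfolios. Math. Finance 1 (1991), 1--29.

\bibitem[Di{\O}]{DiO} G. Di Nunno and B. {\O}ksendal: Optimal portfolio, partial information and Malliavin calculus. Stochastics 81 (2009), 303--322.

\bibitem[Do]{Do} Y. Dolinsky: Long-horizon investment with delayed information in a mean-reverting market. arXiv:2610.21447.

\bibitem[D]{D} O. Draouil: Optimal insider control of stochastic Volterra equations. arXiv:1703.08958.

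\bibitem[D{\O}]{DO} O. Draouil and B. {\O}ksendal: A Donsker delta functional approach to optimal insider control and applications to finance. Commun. Math. Stat. 3 (2015), 365--421.

\bibitem[G]{G} B. Green: The number of squares and $B_h[g]$ sets. Acta Arith. 100 (2001), 365--390.

\bibitem[J]{J} J. Jacod: Grossissement initial, hypoth\`ese (H$'$) et th\'eor\`eme de Girsanov. In: Grossissements de filtrations: exemples et applications, Lecture Notes in Math. 1118, Springer 1985, 15--35.

\bibitem[K]{K} J. F. C. Kingman: Regenerative Phenomena. Wiley 1972.

\bibitem[MO]{MO} G. Martin and K. O'Bryant: The symmetric subset problem in continuous Ramsey theory. Exp. Math. 16 (2007), 145--165.

\bibitem[PK]{PK} I. Pikovsky and I. Karatzas: Anticipative portfolio optimization. Adv. in Appl. Probab. 28 (1996), 1095--1122.

\bibitem[W]{W} E. P. White: An almost-tight $L^2$ autoconvolution inequality. arXiv:2210.16437.

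\end{thebibliography}

\end{document}
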